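# Seeding quantum Monte Carlo: reproducible densities for density peak clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical Monte Carlo estimate can be reproduced by reusing its seed. The randomness of a quantum Monte Carlo estimate comes from measurement, so it cannot be replayed in this way. For this reason, recent quantum algorithms for density peak clustering begin by tabulating all $N$ densities. We ask whether the quadratic speedup of quantum Monte Carlo is compatible with a seed, and show that it is, up to a subpolynomial factor. We estimate a mean to error $\epsilon$ with $\epsilon^{-1-o(1)}\log(1/\gamma)$ queries, so that a classical seed determines the estimate except with probability $\gamma$. The standard technique takes order $1/(\epsilon\gamma)$ queries, which we show is optimal for methods that see the mean only as an amplitude. As an application, independent runs sharing only a seed can label elements according to one common clustering, with $\widetilde{\mathcal O}(\sqrt N\epsilon^{-3/2-o(1)})$ queries per label and no preprocessing.

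## I. Introduction

Density peak clustering (DPC) [1] gives each element of a dataset a density and links it to the closest element of greater density. Magano, Buffoni and Omar [2] used quantum search to follow these links. Sousa and Magano [3] then observed that a density is a mean. Quantum Monte Carlo methods [4, 5] therefore estimate it to error $\epsilon$ with $\mathcal O(1/\epsilon)$ distance queries, against $\mathcal O(1/\epsilon^2)$ classically.

Sousa and Magano also identified an obstacle. If densities are estimated on demand, an element can receive different values at different times, and two paths starting in one cluster can end at different roots. Their algorithms avoid this by estimating and storing all $N$ densities in advance, at cost $\widetilde{\mathcal O}(N/\epsilon)$.

A classical algorithm has an easier remedy. It fixes the random sample once, and every later evaluation returns the same number. Can a quantum Monte Carlo estimate be given a seed in the same way, without losing its speedup?

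**Seeded estimation.** An algorithm has query access to numbers $\chi_1,\dots,\chi_N\in[0,1]$ with mean $\mu$. It also receives a classical random seed, independent of the input. For every input, the following must hold with probability at least $1-\gamma$ over the seed: there is a single value $\hat\mu$, with $|\hat\mu-\mu|\le\epsilon$, that the algorithm returns with probability at least $2/3$.

Repetition with the same seed brings the constant $2/3$ arbitrarily close to one. The difficult parameter is $\gamma$. To evaluate $N$ densities in superposition, we want the seed to work for all of them, which calls for $\gamma=\mathcal O(1/N)$.

The usual approach is to round an estimate to a randomly shifted grid, an idea used by Saks and Zhou [6] and brought to phase estimation by Ambainis [7] and Ta-Shma [8]. The mean lies within $\epsilon\gamma$ of a rounding boundary with probability of order $\gamma$, so this costs $\Theta(1/(\epsilon\gamma))$ queries. At $\gamma=1/N$ it is slower than computing the mean exactly. Rall [9] explains why coherent amplitude estimation cannot avoid such boundaries.

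We solve seeded estimation with

$$
\mathcal O\!\left(\frac{\Lambda}{\epsilon}\log\frac1\gamma\right)\ \text{queries},\qquad \Lambda=2^{\mathcal O((\log\log(1/\epsilon))^2)}. \tag{1}
$$

The dependence on $\gamma$ improves exponentially. The dependence on $\epsilon$ is optimal up to the factor $\Lambda=\epsilon^{-o(1)}$, because $\Omega(1/\epsilon)$ queries are needed for $\epsilon\ge1/N$ even without reproducibility [10].

| Method | Queries | At $\gamma=1/N$ |
|---|---|---|
| Classical sampling | $\epsilon^{-2}\log(1/\gamma)$ | $\epsilon^{-2}\log N$ |
| Amplitude estimation with a shifted grid | $\epsilon^{-1}\gamma^{-1}$ | $\epsilon^{-1}N$ |
| This work (Claim 7) | $\Lambda\epsilon^{-1}\log(1/\gamma)$ | $\Lambda\epsilon^{-1}\log N$ |

*Table I. Query complexity of seeded estimation, up to constant factors. The second row is optimal for algorithms that only access an amplitude (Claim 11).*

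Our estimator adds its samples along trees and rounds at every node. A node close to a rounding boundary is expensive to evaluate. We arrange the trees so that these expensive nodes average out at every depth, and so that the depth is only about $\log\log(1/\epsilon)$.

Several ingredients have precedents. The cost of a threshold can be inversely proportional to the distance from it, as in the average-case analysis of majority by Ambainis and de Wolf [11] and the purifier of Belovs and Jeffery [12]. Belovs and Yolcu [13] developed the composition of such input-dependent costs. Trees on random samples go back to Valiant's formulas for majority [14]. Evaluating those formulas quantumly [15] would already give seeded threshold tests with about $\epsilon^{-1.64}$ queries. Our contribution is the estimator that reaches the exponent $1$, together with the concentration of its cost.

The requirement itself is close to the reproducibility of Grossman and Liu [16]. It differs from pseudo-determinism [17], which allows no seed, and from replicability in learning [18], where each run sees fresh data.

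Seeded densities also make it possible to query a clustering without building it, in the manner of a local computation algorithm [19].

**Cluster labeling.** Given a seed and an element $x$, return a label for the cluster of $x$. The clustering and its labels must be determined by the dataset and the seed.

We solve this problem with $\widetilde{\mathcal O}(\Lambda\sqrt N\epsilon^{-3/2})$ queries on every dataset.

Sections II and III fix the model and recall DPC. Section IV defines the estimator, and Section V collects the quantum results we use. Section VI establishes Eq. (1), and Section VII applies it to clustering. Section VIII gives the lower bound for amplitude estimation. The longer proofs are in the appendices.

## II. Computational model

We use the black-box model of Refs. [2, 3]. The dataset $S=\{x_1,\dots,x_N\}$ is accessed through

$$
O_d|b\rangle|i\rangle|j\rangle=|b\oplus d(x_i,x_j)\rangle|i\rangle|j\rangle ,
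$$

and only calls to $O_d$ are counted. The other gates may depend on the seed. In seeded estimation, the oracle returns a binary representation of $\chi_j$ in the same manner.

Throughout, $\epsilon,\gamma\in(0,1/2]$. For clustering we also assume that $\epsilon\ge1/N$ and that distances have $n_d=\operatorname{polylog}N$ bits. The notation $\widetilde{\mathcal O}$ hides powers of $\log(N/\gamma)$.

## III. Density peak clustering

For a kernel $\chi$ with values in $[0,1]$ and a scale $d_c$, the density of $x_i$ is

$$
\rho_i=\frac1N\sum_{j=1}^N\chi\big(d(x_i,x_j)/d_c\big).
$$

The *nearest-higher* of $x_i$ is the closest element of greater density, with ties in distance broken by index. The distance to it is the *separation* of $x_i$. As in Ref. [2], the highest element has infinite separation.

Fix thresholds $\delta_c$ and $\rho_c$. An element of separation at least $\delta_c$ is a *root* if its density is at least $\rho_c$, and an *outlier* otherwise. The *label* of $x$ is the first root or outlier on the path of nearest-highers starting at $x$. A cluster consists of the elements labeled by one root. These definitions apply equally to a table of estimated densities.

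## IV. Monte Carlo density estimation

This section is classical. It defines the number that the quantum algorithm will compute.

### A. The rounding forest

Let $D\ge1$ be the least integer with $2^{2^D-1}\ge1/\epsilon$. Define divisors $r_j$ and their products $G_j=r_0\cdots r_{j-1}$, with $G_0=1$, by

$$
r_j=2^{2^j}\quad(0\le j<D-1),\qquad r_{D-1}=\left\lceil\frac1{\epsilon G_{D-1}}\right\rceil .
$$

Then $G_j=2^{2^j-1}$ for $j<D$, and

$$
2\le r_j\le 2^{2^j}=2G_j\quad(j<D),\qquad M:=G_D\in[1/\epsilon,\,2/\epsilon]. \tag{2}
$$

Take $t=\lceil(D+1)\ln(4/\gamma)\rceil$ trees of depth $D$, in which each node at depth $j<D$ has $r_j^2$ children. The forest has $tG_j^2$ nodes at depth $j$. The seed consists of the following independent uniform choices:

- for each leaf $\ell$, an index $J_\ell\in\{1,\dots,N\}$ and a threshold $\theta_\ell\in[0,1)$, of the same precision as the input;
- for each node $v$ at depth $j<D$, an offset $u_v\in\{\tfrac12,\tfrac32,\dots,r_j-\tfrac12\}$.

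A leaf holds the bit $Y_\ell=z_\ell=\mathbf 1[\theta_\ell<\chi_{J_\ell}]$. These bits are independent and have mean $\mu$. A node $v$ at depth $j<D$ holds the integer

$$
Y_v=\lfloor A_v\rfloor,\qquad A_v=\frac1{r_j}\Big(u_v+\sum_{v'\text{ child of }v}Y_{v'}\Big). \tag{3}
$$

Let $Y$ be the sum of the $t$ values at depth $0$. Our estimator is

$$
\hat\mu=\frac{Y}{tM}. \tag{4}
$$

Each level of rounding contributes no more to the error bound than the sampling does. Appendix A proves the following.

**Claim 1.** *For every input, $\mathbb E[\hat\mu]=\mu$ and $\mathrm P[|\hat\mu-\mu|>\epsilon]\le\gamma/2$.*

### B. The weight of the forest

We next measure how close the nodes are to their rounding boundaries. Write $\{a\}$ for the fractional part of $a$. For $v$ at depth $j<D$, put

$$
s_v=r_j\{A_v\}\in\{\tfrac12,\dots,r_j-\tfrac12\},\qquad c_v=\frac2{s_v}+\frac2{r_j-s_v}.
$$

The *weight* of the forest is

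$$
W(z,u)=\sum_{\text{leaves }\ell}\ \prod_{v\text{ above }\ell}c_v , \tag{5}
$$

where the product runs over the $D$ proper ancestors of $\ell$. Section VI shows that the weight controls the quantum cost of computing $Y$.

If all nodes are next to a boundary, the weight exceeds the number $tM^2$ of leaves. With high probability it is much smaller. Define

$$
\Lambda_j=36^j\,2^{j(j-1)/2},\qquad \Lambda=(D+1)\Lambda_D .
$$

Since $D=\log_2\log_2(1/\epsilon)+\mathcal O(1)$, this agrees with Eq. (1).

**Claim 2.** *For every fixed string $z$ of leaf bits,*

$$
\mathrm P_u\big[W(z,u)>tM\Lambda_D\big]\le\gamma/2 .
$$

The proof is in Appendix B, and its idea explains the choice of divisors. Disregard the factors absorbed into $\Lambda$. The weight reaching depth $j$ is then about $tG_j$, and no single node carries more than one unit of it. A node at that depth is next to a boundary with probability about $1/r_j$. These events average out, with failure probability $e^{-t}$, as long as $r_j=\mathcal O(G_j)$. We may therefore square $G_j$ at each level. This keeps the depth small, which matters because each level loses a factor $\log r_j$.

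## V. Preliminaries on quantum algorithms

### A. The adversary bound

The general adversary bound turns a family of vectors into a query algorithm.

**Theorem 3** (Ref. [20], Theorems 1.1 and 3.4). *Let $f$ be a function on $\mathcal D\subseteq\{0,1\}^n$. Suppose that vectors $P_{z,\ell},Q_{z,\ell}$ satisfy*

$$
\sum_{\ell:\,z_\ell\ne z'_\ell}\langle P_{z,\ell},Q_{z',\ell}\rangle=\mathbf 1[f(z)\ne f(z')]\qquad(z,z'\in\mathcal D),
$$

*and that $\sum_\ell\|P_{z,\ell}\|^2\le B$ and $\sum_\ell\|Q_{z,\ell}\|^2\le B$ for all $z\in\mathcal D$. Then $f$ can be computed on $\mathcal D$ with success probability at least $2/3$ using $\mathcal O(B)$ quantum queries.*

There are finitely many vectors, so they may be taken from any Hilbert space.

### B. Quantum search

The next two results are needed only for cluster labeling.

**Theorem 4** (Minimum finding [21]). *A minimizer of a function on $N$ items can be found with probability at least $2/3$ using $\mathcal O(\sqrt N)$ evaluations.*

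**Theorem 5** (Variable-time search [7, 22]). *Suppose that testing whether item $y\in\{1,\dots,N\}$ is marked takes $T_y\ge1$ queries. The $T_y$ may be unknown, but a bound $T\ge\sum_yT_y^2$ is given. With $\mathcal O(\sqrt T\log N)$ queries and success probability at least $2/3$, one can find a marked item or report that none exists.*

Both results allow bounded-error subroutines at the price of logarithmic factors.

## VI. Quantum primitives for clustering

### A. Seeded estimation

Appendix C proves the following factorization for a single rounding.

**Claim 6.** *There are vectors $\alpha_a,\beta_a$ in a real Hilbert space, indexed by $a\in\mathbb R\setminus\mathbb Z$, such that for all $a,b$,*

$$
\lfloor a\rfloor-\lfloor b\rfloor=(a-b)\langle\alpha_a,\beta_b\rangle,\qquad \|\alpha_a\|^2,\ \|\beta_a\|^2\le\frac2{\{a\}(1-\{a\})}.
$$

Identities of this form compose by a chain rule, which gives our main result.

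**Claim 7.** *For every input, with probability at least $1-\gamma$ over the seed, the estimator of Eq. (4) satisfies $|\hat\mu-\mu|\le\epsilon$ and is returned with probability at least $2/3$ by a quantum algorithm making $\mathcal O(\Lambda\epsilon^{-1}\log(1/\gamma))$ queries.*

*Proof.* Fix the offsets $u$, and view $Y$ as a function of the leaf bits on the domain

$$
\mathcal D_u=\{z:\ W(z,u)\le tM\Lambda_D\}.
$$

The offsets are half-integers, so no $A_v$ is an integer. For a leaf $\ell$ with ancestors $v_0,\dots,v_{D-1}$, define

$$
p_{z,\ell}=\bigotimes_{j<D}\frac{\alpha_{A_{v_j}(z)}}{\sqrt{r_j}},\qquad q_{z,\ell}=\bigotimes_{j<D}\frac{\beta_{A_{v_j}(z)}}{\sqrt{r_j}} .
$$

By Claim 6, the factor belonging to a node $v$ at depth $j$ has squared norm at most $2r_j/(s_v(r_j-s_v))=c_v$. Hence $\sum_\ell\|p_{z,\ell}\|^2$ and $\sum_\ell\|q_{z,\ell}\|^2$ are at most $W(z,u)$.

Claim 6 and Eq. (3) give, for any two strings $z,z'$,

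$$
Y_v(z)-Y_v(z')=\frac{\langle\alpha_{A_v(z)},\beta_{A_v(z')}\rangle}{r_j}\sum_{v'\text{ child of }v}\big(Y_{v'}(z)-Y_{v'}(z')\big).
$$

Expanding down to the leaves, we obtain

$$
Y(z)-Y(z')=\sum_\ell(z_\ell-z'_\ell)\langle p_{z,\ell},q_{z',\ell}\rangle. \tag{6}
$$

It remains to divide by the integer on the left. Let $(e_m)_{m\in\mathbb Z}$ be orthonormal, and let $g_n=\sum_{m\ne n}e_m/(m-n)$. Then $\|g_n\|^2=\pi^2/3$ and $(m-n)\langle e_m,g_n\rangle=\mathbf 1[m\neq n]$. Set

$$
P_{z,\ell}=(2z_\ell-1)\,p_{z,\ell}\otimes e_{Y(z)},\qquad Q_{z,\ell}=q_{z,\ell}\otimes g_{Y(z)} .
$$

When $z_\ell\ne z'_\ell$, we have $z_\ell-z'_\ell=2z_\ell-1$. By Eq. (6), these vectors therefore satisfy Theorem 3 on $\mathcal D_u$ with $B=(\pi^2/3)\,tM\Lambda_D$.

A query to $z_\ell$ takes two input queries, one to read $\chi_{J_\ell}$ and one to erase it. The total is $\mathcal O(tM\Lambda_D)=\mathcal O(\Lambda\epsilon^{-1}\log(1/\gamma))$. Finally, Claims 1 and 2 show that with probability at least $1-\gamma$ the estimate is accurate and the sampled string $z$ lies in $\mathcal D_u$. ∎

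### B. A density oracle without a table

Give each element $x_i$ its own independent forest, with failure parameter $\gamma/N$, and apply it to the numbers $\chi(d(x_i,x_j)/d_c)$. This defines estimates $\hat\rho_1,\dots,\hat\rho_N$ whose errors are independent and have mean zero.

**Claim 8.** *With probability at least $1-\gamma$ over the seed, $|\hat\rho_i-\rho_i|\le\epsilon$ for all $i$, and the map*

$$
|b\rangle|i\rangle\mapsto|b\oplus\hat\rho_i\rangle|i\rangle
$$

*can be implemented to any error $\Delta\le1/2$ with $\mathcal O(\Lambda\epsilon^{-1}\log(N/\gamma)\log(1/\Delta))$ distance queries, using ancillas initialized to zero.*

*Proof.* By a union bound, Claim 7 holds for all $i$ simultaneously. Controlled on $i$, run its algorithm coherently $\mathcal O(\log(1/\Delta))$ times, add the most frequent result to the register $b$, and undo the computation. For each $i$, the resulting state is within $\Delta$ of the target. The register $i$ is unchanged, so the error vectors for different $i$ are orthogonal, and the bound extends to superpositions. ∎

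Any algorithm that reads a stored table of densities can call this routine in its place.

The seed is long, but it is independent of the data and costs no queries. It can also be shortened by Newman's argument [23]. There are at most $2^{n_dN^2}$ datasets. Hoeffding's inequality and a union bound thus give a list of $\mathcal O(n_dN^2/\gamma^2)$ seeds of which at most a fraction $2\gamma$ fails on each dataset. An index into this list has $\mathcal O(\log(N/\gamma))$ bits. We use the original seed below.

## VII. Quantum speedup for clustering

### A. Cluster labeling

Add to the seed a uniformly random ordering of $S$, used to break ties between equal estimates. From now on, "higher" refers to the resulting total order. We call the output of DPC with these densities the *seeded clustering*.

As in Ref. [3], this is a clustering computed from densities with errors at most $\epsilon$. It coincides with the exact clustering whenever errors of that size, with ties broken arbitrarily, cannot change the clusters.

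The estimates lie on a grid, and ties are broken at random. These two facts keep all paths short, as shown in Appendix D.

**Claim 9.** *Fix estimates with $|\hat\rho_i-\rho_i|\le\epsilon$ for all $i$. With probability at least $1-\gamma$ over the ordering, every nearest-higher path has at most $h$ elements, where $h\le N$ is a known integer and $h=\widetilde{\mathcal O}(1/\epsilon)$.*

We also save on density evaluations along a path. An element closer to $x$ than its nearest-higher is not higher than $x$, so it cannot occur later on the path. Appendix E uses this observation to prove the following.

**Claim 10.** *For every dataset, with probability at least $1-2\gamma$ over the seed, the following holds for all $x\in S$. A quantum algorithm given $x$ and the seed returns the label of $x$ in the seeded clustering, with probability at least $2/3$, using*

$$
\widetilde{\mathcal O}\big(\Lambda\sqrt N\,\epsilon^{-3/2}\big) \tag{7}
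$$

*distance queries.*

After error reduction, labels computed at different times or on different machines all refer to the same clustering.

### B. Decision clustering and heavy cluster counting

Two labels suffice to decide whether two elements share a cluster, so Eq. (7) also bounds the cost of decision clustering. The bound in Ref. [3] is $\widetilde{\mathcal O}(N/\epsilon+\sqrt NH)$, where $H$ is the greatest path length. Up to logarithms, Eq. (7) is smaller than its first term by a factor $\sqrt{N\epsilon}/\Lambda$.

Let $K_m$ be the number of clusters containing more than a fraction $m$ of the dataset. Heavy cluster counting [3] asks for a number between $K_{m+\eta}$ and $K_{m-\eta}$. Label $\mathcal O(\eta^{-2}\log N)$ uniformly random elements, and count the roots whose observed frequency exceeds $m$. By Hoeffding's inequality and a union bound over at most $N$ labels, all frequencies are accurate to $\eta$ with high probability. The cost is $\widetilde{\mathcal O}(\Lambda\sqrt N\epsilon^{-3/2}\eta^{-2})$.

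## VIII. Limits of amplitude estimation

The density routine of Ref. [3] encodes $\rho_i$ in an amplitude and then uses the encoding unitary as a black box. No method of this kind can achieve Eq. (1). Consider the rotations

$$
U_a=\begin{pmatrix}a&-\sqrt{1-a^2}\\ \sqrt{1-a^2}&a\end{pmatrix},\qquad a\in[0,\tfrac12].
$$

**Claim 11.** *Let $\epsilon\le1/16$. An algorithm that solves seeded estimation of $a$ using only controlled calls to $U_a$ and $U_a^\dagger$ makes at least $1/(48\epsilon\gamma)$ calls.*

The proof, in Appendix F, is a quantitative form of Rall's continuity argument [9]. It parallels the lower bound for replicable estimation in Ref. [18]. Claim 7 avoids this bound because its output depends on the individual sampled bits, and is not a function of the mean alone.

## IX. Conclusion

Quantum Monte Carlo estimation can be given a classical seed while retaining its quadratic speedup, up to the factor $\Lambda=\epsilon^{-o(1)}$. For DPC, this replaces the stored table of densities by a routine that can be called on demand and in superposition. Claim 7 uses nothing about distances, so it applies to other quantum algorithms that need consistent estimates of many means.

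Our bounds concern queries only. The algorithm comes from Theorem 3, and we have not bounded its gate count or workspace. The constants in $\Lambda$ are also large. It remains open whether $\Lambda$ can be replaced by a power of $\log(1/\epsilon)$, or by a constant, and whether the factor $\log(1/\gamma)$ is optimal.

## Appendix A: Proof of Claim 1

For an integer $n$ and a uniform $u\in\{\frac12,\dots,r-\frac12\}$, the variable $\lfloor(n+u)/r\rfloor$ has mean $n/r$. It takes only the values $\lfloor n/r\rfloor$ and $\lfloor n/r\rfloor+1$.

For a node $v$ at depth $j<D$, let $\xi_v=Y_v-r_j^{-1}\sum_{v'}Y_{v'}$, the sum being over its children. For a leaf, let $\xi_\ell=z_\ell-\mu$. Expanding Eq. (3) gives

$$
Y-tM\mu=\sum_{j=0}^D\ \sum_{v\text{ at depth }j}\frac{\xi_v}{G_j}.
$$

Reveal the seed one node at a time, from the leaves upwards. Given the past, each term has mean zero and lies in an interval of length $1/G_j$. This proves that $\hat\mu$ is unbiased.

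There are $tG_j^2$ nodes at depth $j$, so the squared interval lengths sum to $t(D+1)$. The Azuma–Hoeffding inequality gives

$$
\mathrm P\big[|Y-tM\mu|\ge t\big]\le2e^{-2t/(D+1)}\le2(\gamma/4)^2\le\gamma/2 .
$$

Outside this event, $|\hat\mu-\mu|<1/M\le\epsilon$. ∎

## Appendix B: Proof of Claim 2

Fix $z$ and reveal the offsets from the leaves upwards. When $u_v$ is revealed, the values of the children of $v$ are already known. The residue $s_v$ is then uniform on $\{\frac12,\dots,r_j-\frac12\}$, whatever was revealed before. The residues are therefore mutually independent, and from now on we may reveal them from the top down.

For $v$ at depth $j$, we have $c_v\le4+\frac43<6$. By Eq. (2),

$$
\mathbb E[c_v]=\frac4{r_j}\sum_{i=0}^{r_j-1}\frac1{i+1/2}\le\frac{4(2+\ln r_j)}{r_j}\le\frac{12\cdot2^j}{r_j}. \tag{B1}
$$

We use the following Chernoff bound. If $X_i\in[0,b]$ are independent, convexity gives $\mathbb E[e^{X_i/b}]\le e^{2\mathbb E[X_i]/b}$. Markov's inequality then yields

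$$
\mathrm P\Big[\sum_iX_i>2\sum_i\mathbb E[X_i]+bt\Big]\le e^{-t}. \tag{B2}
$$

Let $w_v$ be the product of the factors $c_{v'}$ over the proper ancestors $v'$ of $v$. Let $W_j$ be the sum of $w_v$ over the nodes at depth $j$. Then $W_0=t$, $W_D=W(z,u)$, and

$$
W_{j+1}=r_j^2\sum_{v\text{ at depth }j}w_vc_v .
$$

Condition on the residues at depths less than $j$. This fixes the numbers $w_v\le6^j$ at depth $j$, and the terms $w_vc_v$ are independent and lie in $[0,6^{j+1}]$. By Eqs. (B1) and (B2), except with probability $e^{-t}$,

$$
W_{j+1}\le24\cdot2^j\,r_jW_j+6^{j+1}r_j^2\,t. \tag{B3}
$$

Suppose that Eq. (B3) holds for every $j<D$. We show by induction that $W_j\le tG_j\Lambda_j$, which is clear for $j=0$. Equation (2) gives $r_j^2\le2G_{j+1}$, and $6^j\le\Lambda_j$. Hence

$$
W_{j+1}\le tG_{j+1}\Lambda_j\,(24\cdot2^j+12)\le tG_{j+1}\Lambda_j\cdot36\cdot2^j=tG_{j+1}\Lambda_{j+1}.
$$

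Thus $W_D\le tM\Lambda_D$, except with probability at most $De^{-t}\le D(\gamma/4)^{D+1}\le\gamma/2$. ∎

## Appendix C: Proof of Claim 6

Write $a=m+s$ and $b=n+s'$, with $m,n\in\mathbb Z$ and $s,s'\in(0,1)$. We construct vectors whose inner product is $0$ when $m=n$, and $(m-n)/(a-b)$ otherwise. They are direct sums of two parts.

*Adjacent intervals.* For $s>0$, let $\psi_s(\tau)=e^{-s\tau}$ in $L^2(0,\infty)$, so that $\langle\psi_s,\psi_{s'}\rangle=1/(s+s')$. With $(e_m)$ orthonormal, put

$$
\alpha'_a=(e_m\otimes\psi_s)\oplus(e_{m+1}\otimes\psi_{1-s}),\qquad
\beta'_b=(e_{n+1}\otimes\psi_{1-s'})\oplus(e_n\otimes\psi_{s'}).
$$

Then

$$
\langle\alpha'_a,\beta'_b\rangle=\frac{\mathbf 1[m=n+1]}{1+s-s'}+\frac{\mathbf 1[n=m+1]}{1+s'-s}=\mathbf 1[|m-n|=1]\,\frac{m-n}{a-b}.
$$

Both $\alpha'_a$ and $\beta'_a$ have squared norm $1/(2s(1-s))$.

*Distant intervals.* Say that a kernel has *size at most $\kappa$* if it equals $\langle\alpha''_a,\beta''_b\rangle$ for vectors of squared norm at most $\kappa$. Direct sums show that size bounds add under sums, including countable ones. Tensor products show that they multiply under pointwise products.

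We need two examples. The kernel $s'-s=(s'-\frac12)-(s-\frac12)$ has size at most $1$. A kernel $\phi(m-n)$ has size at most $\|\phi\|_{\ell^2}$, as one sees by rescaling the vectors $e_m$ and $\sum_k\phi(k-n)e_k$.

The remaining kernel is a geometric series,

$$
\mathbf 1[|m-n|\ge2]\,\frac{m-n}{a-b}=\sum_{p\ge0}\frac{\mathbf 1[|m-n|\ge2]}{(m-n)^p}\,(s'-s)^p .
$$

The term $p=0$ equals $1-\mathbf 1[|m-n|\le1]$ and has size at most $1+\sqrt3<3$. A term with $p\ge1$ has size at most

$$
\Big(2\sum_{k\ge2}k^{-2p}\Big)^{1/2}\le2^{-p}\Big(8\sum_{k\ge2}k^{-2}\Big)^{1/2}\le3\cdot2^{-p}.
$$

The whole kernel thus has size at most $6$.

The direct sums of the two parts have the required inner products. Since $s(1-s)\le\frac14$, their squared norms are at most

$$
\frac1{2s(1-s)}+6\le\frac2{s(1-s)} .\qquad∎
$$

## Appendix D: Proof of Claim 9

The estimates are multiples of $1/(tM)$ in $[-\frac12,\frac32]$, where $t$ is now computed with failure parameter $\gamma/N$. They take at most $2tM+1=\widetilde{\mathcal O}(1/\epsilon)$ values, which we call levels. Generate the random ordering by giving the elements independent uniform priorities in $[0,1]$.

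Fix a starting element and a level, and condition on the priorities at all other levels. Build the path by scanning elements in order of distance from the current one until a higher element appears. Reveal a priority at the chosen level in only two cases: when its element is the first path element at that level, or when its element is scanned while the path is at that level.

Each choice of a new priority to reveal depends only on those already revealed. The revealed values are therefore independent and uniform, and we extend them with fresh values to a sequence of length $N$. While the path stays at this level, its current element has the largest priority revealed so far. Every path element at this level is consequently a record of the sequence, meaning that it exceeds all earlier terms.

The indicators of records are independent, with means $1,\frac12,\dots,\frac1N$. The number $R$ of records thus satisfies

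$$
\mathbb E[2^R]=\prod_{i=1}^N\Big(1+\frac1i\Big)=N+1 .
$$

By Markov's inequality, $R>\log_2(N^2(N+1)/\gamma)$ with probability at most $\gamma/N^2$. A union bound over starting elements and occupied levels proves the claim, with

$$
h=\min\Big\{N,\ (2tM+1)\big\lceil\log_2\big(N^2(N+1)/\gamma\big)\big\rceil\Big\}.\qquad∎
$$

## Appendix E: Pseudocode for cluster labeling and proof of Claim 10

Fix a seed for which Claims 8 and 9 hold. A density evaluation then costs $C=\widetilde{\mathcal O}(\Lambda/\epsilon)$ queries.

For $x\in S$, order the elements $y$ by the key $(d(x,y),\text{index of }y)$. Let $\mathcal B(x,y)$ be the ball consisting of the elements up to and including $y$. The algorithm keeps a list of balls, each stored by its center and its last key. Let $\mathcal U$ be the set of elements outside all listed balls.

**Algorithm 1: Cluster labeling.**

*Input:* an element $x$ and the seed. *Output:* the label of $x$.

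Start with an empty list. Using private randomness, form a set $Z$ that contains each element independently with probability $h/N$. Repeat the following round, where "first" refers to the order around the current $x$.

1. Find the first element $\zeta$ of $\mathcal U\cap Z$, and let $V=\mathcal U\cap\mathcal B(x,\zeta)$. If there is no such element, let $V=\mathcal U$.
2. Find the first element $y$ of $V$ that is higher than $x$, if there is one.
3. If $y$ exists and $d(x,y)\ge\delta_c$, return $x$.
4. If $y$ exists and $d(x,y)<\delta_c$, add $\mathcal B(x,y)$ to the list and replace $x$ by $y$.
5. If $y$ does not exist, add $\mathcal B(x,\zeta)$ to the list when $\zeta$ exists, and otherwise return $x$.

*Correctness.* We first assume that all searches succeed. Every element higher than the current $x$ lies in $\mathcal U$. This holds initially. Given that it holds, any $y$ found in step 2 is the nearest-higher of $x$, because $V$ is an initial segment of $\mathcal U$. The balls added in steps 4 and 5 then contain nothing higher than the new current element, so the property is preserved. If step 5 returns, $x$ is the highest element. The algorithm therefore follows the correct path and stops at its label.

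*Number of rounds.* Each round except the last either advances along the path or removes an element of $Z$ from $\mathcal U$. By Markov's inequality, $|Z|\le20h$ with probability at least $19/20$. In that case there are $\mathcal O(h)$ rounds and $\mathcal O(h)$ listed balls.

*Size of $V$.* Any ball added at $x$ in step 5 is contained in the ball added on leaving $x$ in step 4. Hence the set $\mathcal U$ on arrival at a path element does not depend on $Z$. Each $V$ used there is an interval of that set in the order around $x$, and only its last element can belong to $Z$.

Let $b=\lceil(N/h)\ln(20N^2)\rceil$. There are at most $N^2$ choices of a path element and a starting position for an interval. The probability that some $V$ has more than $b$ elements is therefore at most $N^2(1-h/N)^b\le1/20$.

*Queries.* Membership in one ball takes $\mathcal O(1)$ queries to test. Membership in $\mathcal U$ or $V$ takes $\widetilde{\mathcal O}(\sqrt h)$, by quantum search over the list. Step 1 thus costs $\widetilde{\mathcal O}(\sqrt{Nh})$ by Theorem 4.

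For step 2, perform a binary search over the key, which has $\operatorname{polylog}N$ bits. Each stage asks whether $V$ contains a higher element whose key is below a given value. To test a candidate, first check its key and its membership in $V$, and evaluate its density only if both checks pass. The squared test costs sum to $\widetilde{\mathcal O}(Nh+bC^2)$. By Theorem 5, step 2 costs

$$
\widetilde{\mathcal O}\big(\sqrt{Nh}+C\sqrt{N/h}\big),
$$

which also covers evaluating the density of $x$. Over $\mathcal O(h)$ rounds the total is

$$
\widetilde{\mathcal O}\big(\sqrt N\,h^{3/2}+C\sqrt{Nh}\big)=\widetilde{\mathcal O}\big(\Lambda\sqrt N\epsilon^{-3/2}\big).
$$

Stop the algorithm if it exceeds this budget. The set $Z$ fails one of our two conditions with probability at most $1/10$. Logarithmically many repetitions of each subroutine reduce their combined error below $1/10$, so the success probability exceeds $2/3$. ∎

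## Appendix F: Proof of Claim 11

Suppose that the algorithm makes at most $T$ calls. For a fixed seed, call $a$ *good* if some value within $\epsilon$ of $a$ is returned with probability at least $2/3$. Averaging over $a\in[0,\frac12]$ shows that, for some seed, the remaining amplitudes have Lebesgue measure at most $\gamma/2$. Fix that seed.

Group the good amplitudes by the value returned. Each group is closed, by continuity of the output probabilities, and has diameter at most $2\epsilon$. The groups cover measure at least $1/4$, so there are at least $1/(8\epsilon)\ge2$ of them. In particular, $T\ge1$.

On $[0,\frac12]$ we have $\|U_a-U_b\|\le2|a-b|$. Replacing the calls one at a time shows that the output distributions for $a$ and $b$ have total variation distance at most $2T|a-b|$. For amplitudes in different groups, this distance is at least $1/3$. Distinct groups are therefore at least $w=1/(6T)$ apart, and there are finitely many of them.

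For each group, consider the open interval of length $w$ immediately to the right of its maximum. These intervals are disjoint and contain no good amplitude. All but the rightmost lie in $[0,\frac12]$. Consequently,

$$
\frac\gamma2\ge\Big(\frac1{8\epsilon}-1\Big)\frac1{6T}\ge\frac1{96\,\epsilon T},
$$

which gives $T\ge1/(48\epsilon\gamma)$. ∎
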